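# WHAT A WEIGHT VERSION BUYS: ACCUMULATION–DELAY TRADEOFFS FOR CONVEX LOSSES WITH BOUNDED HESSIAN TRACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A full pipeline can change its weights once per round trip, or $k$ times at the price of staler gradients and more weight versions. For general smooth convex losses, this choice does not affect the order of the minimax error. We show that it has a polynomial effect when the Hessian trace is at most $\Lambda$.

Consider $T$ microbatches, $K$ round trips, initial distance $R$, and gradient variance $\sigma^2$. For $k\le K^2$, we give a randomized pipeline method with dimension-free error $O(\Lambda R^2/(\sqrt k\,K^2)+\sigma R/\sqrt T)$. It uses known problem constants and scalar communication between stages. Conversely, if the first stage has at least $8kK$ parameters, every randomized method has worst-case error $\widetilde\Omega(\Lambda R^2/(kK^2))$, even with exact gradients and unrestricted queries.

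Hence, when noise does not dominate and $K$ grows, a polynomial gain over synchronous training is possible exactly when polynomially many weight versions are in flight. For losses with bounded gradients, our bounds match up to constants in an explicit parameter range, where the error depends on accumulation but not on delay. In general, the exponent of $k$ remains between $1/2$ and $1$.

## 1 INTRODUCTION

We prove that *small, stale updates can outperform every optimizer that evaluates each large batch at a single weight vector*. The statement concerns worst-case error over convex losses with bounded Hessian trace. We also prove a limit on the size of this gain.

A pipeline with $S$ stages needs about $S$ microbatches in flight to stay busy. A budget of $T$ microbatches therefore allows only $K=T/S$ round trips. Existing schedules use them differently.

- Synchronous training and PipeDream-2BW (Narayanan et al., 2021) update once per round trip.
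- PipeDream (Narayanan et al., 2019) updates after every microbatch and stores about $S$ versions of the first stage.
- PipeTempo (Anonymous, 2026) updates each stage as often as two stored versions permit.

PipeTempo's experiments suggest that frequent updates can compensate for staleness when the synchronous batch is too large. Its analysis does not establish such an advantage, because delay and accumulation enter its bound through their sum.

Smoothness and convexity alone cannot supply the missing advantage. For $L$-smooth convex losses with delay $S$, the minimax error has order $LR^2/K^2+\sigma R/\sqrt T$, and accelerated minibatching attains it (Lan, 2012; Woodworth et al., 2018). A minimax benefit from frequent updates must therefore use further structure.

We use a bound $\Lambda$ on the *trace* of the Hessian. Logistic and softmax regression with bounded features satisfy such a bound in every dimension. It also follows from PipeTempo's smoothness assumption in the coordinatewise maximum norm. Indeed, for uniform random signs $\nu$, we have $\operatorname{tr}\nabla^2F=\mathbb E\langle\nu,\nabla^2F\,\nu\rangle\le L$.

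Suppose the first stage changes its weights every $m$ microbatches, giving $k=S/m$ versions per round trip. We ask: *at fixed depth and fixed budget, how much is a larger $k$ worth?*

**Contributions.** All results concern convex losses with Hessian trace at most $\Lambda$.

**(i) A lower bound in the product of accumulation and delay.** Every method has worst-case error $\widetilde\Omega(\Lambda R^2\,mS/T^2)$ (Theorem 1). The bound allows arbitrary optimizers, randomization, weight prediction, and queries of unbounded norm. It needs only $8T/m$ parameters in the first stage. In particular, no choice of optimizer lets PipeTempo's schedule improve polynomially on the synchronous worst case.

**(ii) A gain that grows with update frequency.** For $k\le K^2$, our method PipeCast has error
$$O\!\left(\frac{\Lambda R^2m^{1/2}S^{3/2}}{T^2}+\frac{\sigma R}{\sqrt T}\right)$$
(Theorem 2). This is the guarantee of accelerated synchronous training at the smaller batch size $m^{1/4}S^{3/4}$. For fixed problem constants, PipeCast retains error $O(T^{-1/2})$ up to depth $T^{5/6}$. Synchronous training, PipeDream-2BW, and PipeTempo lose that guarantee beyond depth $\widetilde O(T^{3/4})$.

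**(iii) A range where only accumulation matters.** If gradients are also bounded by $G$, then in an explicit range of $G$ and $\sigma$ the minimax error is $\Theta(GR\sqrt{m/T})$ (Corollary 2).

## 2 RELATED WORK

The cost of delay is well understood for smooth convex problems (Woodworth et al., 2018; Arjevani et al., 2020). Attia et al. (2024) handle irregular delays through a reduction to minibatching. Mishchenko et al. (2022) show that asynchronous SGD can beat minibatch SGD when workers have unequal speeds, whereas our delays are fixed. Recent pipeline analyses (Ilin & Richtárik, 2026; Jung et al., 2026; Anonymous, 2026) prove convergence of particular methods, but no separation from all synchronous methods.

Our upper bound draws on parallel nonsmooth optimization. Randomized smoothing (Duchi et al., 2012) was brought to pipelines by Colin et al. (2019). We use the reweighted Gaussian estimator ReSQue of Carmon et al. (2023). The $K^{-3}$ term in our bound reflects the ball-acceleration exponent of Bubeck et al. (2019) and Carmon et al. (2020).

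The bounded-gradient branch of Theorem 2 is thus an adaptation of ReSQue to a trace bound. Its other branch needs no gradient bound and gives the dependence on $k$ in (ii). Both use one loop of stochastic accelerated updates in the style of Lan (2012), without line searches or logarithmic factors. Liu et al. (2023) exploit trace bounds differently, by deflating quadratic or Hessian-smooth objectives.

Our hard instance combines a maximum of randomly signed coordinates (Garg et al., 2021) with local smoothing (Guzmán & Nemirovski, 2015). Standard parallel lower bounds (Nemirovski, 1994; Diakonikolas & Guzmán, 2019) hide directions from queries in a bounded domain. PipeCast's perturbations leave that domain. We instead use random offsets and a leave-one-out argument, which charges separately for queries and rounds.

## 3 PIPECAST

We minimize $F(x)=\mathbb E_\xi f(x;\xi)$ over $x=(x_1,\dots,x_S)\in\mathbb R^d$, starting at zero. All vector norms are Euclidean.

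**Pipeline execution and weight versions.** Microbatch $t\in\{0,\dots,T-1\}$ reads weights $y^t$ and returns $\nabla f(y^t;\xi_t)$, where the samples are independent. In the one-forward-one-backward schedule with weight stashing, the first stage has delay $S-1$.

An *$(S,m)$-method* is any randomized algorithm with two properties:

1. The read $y_1^t$ depends only on internal randomness and on the gradients of microbatches $j\le t-S$.
2. The read $y_1^t$ is constant on each *window* of $m$ consecutive microbatches.

Its output may depend on all gradients. The model counts gradient evaluations and their latency. It does not charge for optimizer arithmetic, memory, or communication.

Assume $m\mid S$ and $S\mid T$, and set
$$K=T/S,\qquad k=S/m,\qquad U=T/m=kK.$$
A *round* consists of $S$ consecutive microbatches, or $k$ windows.

**Forecasting and reweighting.** Each window reads a Gaussian perturbation of a forecast $\hat p$. When its averaged gradient $\bar g$ arrives, the optimizer needs a gradient at a different point $p$. The likelihood ratio between the Gaussians centered at $p$ and $\hat p$ corrects for this difference. The correction has small variance only if $p$ is near $\hat p$, so we stop updating whenever the forecast could become inaccurate.

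An *attempt* lasts $K'\ge4$ rounds, where $K'$ is a power of two. Its parameters are
$$N=\frac{kK'}2,\qquad r=\frac{16R}{\sqrt{K'}},\qquad \rho_n=\frac{162kr}{n},$$
$$A_n=\frac{n(n+1)(n+2)}6,\qquad \alpha_n=A_n-A_{n-1},\qquad \gamma_n=\frac{\alpha_n}{A_n}=\frac3{n+2}.$$
The stepsize $\eta$ and the constant $\chi\in\{0,12\}$ are specified in Appendix B.

**Algorithm 1: One attempt of PipeCast**

Initially $x=z=0$ and $n=1$. Round 0 is *closed* and reads zero. For rounds $j=0,\dots,K'-1$:

1. **Forecast.** Set the anchor $a\leftarrow z$. Let $n'=n+k$ if round $j$ is open, and $n'=n$ otherwise. Assign indices $n',\dots,n'+k-1$ to the windows of round $j+1$. The window with index $\ell$ draws a fresh $u\sim\mathcal N(0,I)$ and reads
$$y=\hat p+\rho_\ell u,\qquad \hat p=a+\frac{A_{n-1}}{A_\ell}(x-a).$$
2. **Update.** Process the windows of round $j$ in order. If the round is open, $n\le N$, and $\|z-a\|\le r$, set
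$$p=(1-\gamma_n)x+\gamma_n(2z-a),\qquad g=\exp\!\left(\frac{\langle u,p-\hat p\rangle}{\rho_n}-\frac{\|p-\hat p\|^2}{2\rho_n^2}\right)\bar g,$$
$$z\leftarrow z-\eta\alpha_ng,\qquad x\leftarrow p-\chi\eta\alpha_n\gamma_ng,\qquad n\leftarrow n+1.$$
Otherwise discard the window.
3. **Check.** If $\|z-a\|>r$, round $j$ *overflows* and round $j+1$ is closed. Otherwise round $j+1$ is open.

The attempt *succeeds* if it ends with $n=N+1$. Its output is then $x$.

Let $K_1$ be the largest power of two not exceeding $K/2$. PipeCast runs independent attempts with $K'=K_1,K_1/2,\dots,4$. It returns the first successful output, or zero if every attempt fails.

**Proposition 1 (Causality and forecast accuracy).** *PipeCast is an $(S,m)$-method. Whenever update $n$ is performed, its window has index $n$ and $\|p-\hat p\|\le\rho_n$.*

*Proof.* The attempts use fewer than $K$ rounds. Reads in round $j+1$ depend only on gradients from rounds up to $j-1$. This proves the first claim.

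Suppose update $n$ occurs in round $j+1$. Round $j$ did not overflow, so it either was closed or performed all $k$ updates. All earlier windows of round $j+1$ were also used, because the state stays fixed for the rest of a round after a discard. Hence the assigned index is $n$.

Let $n_0$ and $a$ be the counter and anchor at the start of round $j$. Let $z_i$ be the value of $z$ before update $i$, and let $w_i$ be $2z_i$ minus the anchor used in that update. For $n_0\le i\le n$,
$$\|z_i-a\|\le2r,\qquad\|w_i-a\|\le3r.$$
Unrolling the updates gives
$$A_n(p-\hat p)=\sum_{i=n_0}^n\alpha_i(w_i-a)+\chi\sum_{i=n_0}^{n-1}\alpha_i(z_{i+1}-z_i).$$
The first sum has at most $2k$ terms, so its norm is at most $6kr\alpha_n$. Since $z_{n_0}=a$ and $\alpha_i$ increases, summation by parts bounds the norm of the second sum by $4r\alpha_n$. Therefore $\|p-\hat p\|\le\gamma_n(6k+48)r\le\rho_n$. □

Each update requires scalar reductions across stages to compute the norms and the inner product. Later stages hold their gradient blocks until the first stage's block arrives.

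## 4 THEORY

**Assumption 1 (Convexity and curvature).** $F$ is convex and twice continuously differentiable. It has a minimizer $x_*$ with $\|x_*\|\le R$, and $\operatorname{tr}\nabla^2F(x)\le\Lambda$ for every $x$.

**Assumption 2 (Gradient noise).** The stochastic gradient is unbiased, with $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$ for every $x$.

Write $F_*=F(x_*)$. Two optional bounds sharpen the results:
$$\|\nabla^2F(x)\|_{\mathrm F}\le\Phi\le\Lambda,\qquad\|\nabla F(x)\|\le G.$$
The values $\Phi=\Lambda$ and $G=\infty$ are always valid. Methods may know all these constants. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Product lower bound; proof in Appendix A).** *Consider any randomized algorithm that evaluates exact values and gradients at no more than $U$ points of $\mathbb R^{8U}$, in $K$ adaptive rounds. For every $\Lambda,R>0$ and $G\in(0,\infty]$, some $F$ satisfying Assumption 1 and $\|\nabla F\|\le G$ has*
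$$\boxed{\mathbb E[F(x^{\rm out})-F_*]\ge\min\left\{\frac{\Lambda R^2}{4608\,KU\ln(8U+2)},\ \frac{GR}{34\sqrt U}\right\}.}\tag{1}$$

*Proof sketch.* The loss is a smoothed maximum of coordinates with hidden signs and offsets. A coordinate affects an answer only when it is within distance $\omega$ of the maximum. At most $U$ coordinates are ever the strict maximizer. Any other coordinate is exposed only if its offset falls in one of $K$ intervals of length $\omega$, regardless of the number of queries per round. Taking $\omega$ of order $1/K$ leaves most signs hidden. □

Place this loss in the first stage. An $(S,m)$-method then makes at most $U=T/m$ distinct queries in $K=T/S$ rounds, so (1) applies. With $G=\infty$, the theorem also limits parallel efficiency: error $\varepsilon$ requires $KU=\widetilde\Omega(\Lambda R^2/\varepsilon)$. Saving a factor $q$ in rounds over Nesterov's method costs a factor $\widetilde\Omega(q)$ in gradient evaluations.

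**Theorem 2 (Error of PipeCast; proof in Appendix B).** *Under Assumptions 1 and 2, for $K\ge8$ and in every dimension, PipeCast satisfies*
$$\boxed{\mathbb E[F(x^{\rm out})-F_*]\le C\left(\frac{\sigma R}{\sqrt T}+\frac{\Lambda R^2}{K^3}+\min\left\{\frac{\Phi R^2}{\sqrt k\,K^2},\ \frac{GR}{\sqrt U}\right\}\right).}\tag{2}$$

*Proof sketch.* Reweighting makes each stale gradient unbiased for a Gaussian smoothing of $F$ at the current point. Using $2z-a$ in place of $z$ lets the potential carry an extra term proportional to $\|z-a\|^2$. Each anchor reset removes that term, which bounds the expected number of overflows. A perturbation scale $\rho$ of order $R/K^{3/2}$ then suffices. It contributes bias $\Lambda\rho^2$ and gradient noise $\Phi\rho$. The latter is averaged over order $U$ weight versions. □

Let $\mathcal E(S,m)$ be the minimax expected error of $(S,m)$-methods over problems satisfying Assumptions 1 and 2, in all dimensions. Let $\mathcal E_G(S,m)$ be the same quantity with the additional bound $\|\nabla F\|\le G$.

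**Corollary 1 (Frequent updates beat large batches).** *Suppose $K\ge8$, $k\le K^2$, and $\sigma\le\Lambda R\sqrt m/K^{3/2}$. Then*
$$\frac{c}{\ln(2U)}\,\Lambda R^2\frac{mS}{T^2}\ \le\ \mathcal E(S,m)\ \le\ C\Lambda R^2\frac{m^{1/2}S^{3/2}}{T^2}.$$
*Synchronous training with $S$ microbatches per batch, PipeDream-2BW, and PipeTempo each have worst-case error at least $c\Lambda R^2/(K^2\ln K)$, with any optimizer. The same holds for PipeTempo with weight prediction and for its zero-delay reference.*

*Proof.* Take $\Phi=\Lambda$ and $G=\infty$. The hypotheses make the first two terms of (2) at most $\Lambda R^2/(\sqrt kK^2)$, and (1) gives the lower bound. Each listed schedule reads at most $2K$ distinct weights at its first stage. Apply Theorem 1 with $2K$ points and $2K$ rounds. □

In this range, the best achievable gain over synchronous training lies between $\sqrt k$ and $k$, up to logarithmic factors. Here we use the synchronous upper bound $O(\Lambda R^2/K^2+\sigma R/\sqrt T)$ of Lan (2012). Thus the gain is polynomial in $K$ exactly when $k$ is.

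The relevant resource is the number of distinct weights read. Synchronous training has its usual meaning here: one weight vector per batch. A flushing pipeline that perturbs each microbatch separately counts as $k=S$.

**Corollary 2 (Exact rate with bounded gradients).** *Suppose $K\ge8$, $\sigma\le G\sqrt m$, and*
$$\frac{\Lambda R\sqrt k}{K^{5/2}}\ \le\ G\ \le\ \frac{\Lambda R}{K^{3/2}\sqrt k\,\ln(8U+2)}.$$
*Then $\mathcal E_G(S,m)=\Theta(GR\sqrt{m/T})$. The schedules listed in Corollary 1 have worst-case error $\Omega(GR\sqrt{S/T})$ on this class.*

*Proof.* The left inequality and the bound on $\sigma$ make (2) at most $CGR/\sqrt U$. The right inequality makes (1) at least $cGR/\sqrt U$. It also makes (1), applied with $2K$ points and rounds, at least $cGR/\sqrt K$. □

This range is nonempty whenever $k\ln(8U+2)\le K$.

**Corollary 3 (Usable pipeline depth).** *Fix $\Lambda,R,\sigma>0$, and let $S=\Theta(T^\beta)$ with $3/4<\beta\le5/6$. To obtain $\mathcal E(S,m)=O(T^{-1/2})$, it is necessary that $k=\Omega(T^{2\beta-3/2}/\ln T)$ and sufficient that $k=\Omega(T^{4\beta-3})$.*

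*Proof.* Substitute $K=\Theta(T^{1-\beta})$ into (1) and (2). □

## 5 CONCLUSION

For convex losses with bounded Hessian trace, accumulation and delay have different costs. Keeping more weight versions in flight lowers the minimax error polynomially, provided noise does not dominate and $k\le K^2$. A schedule that reads only a bounded number of first-stage weights per round trip forgoes this gain, even if its delay is removed.

We have not determined the exact exponent of $k$ outside the range of Corollary 2. PipeCast also relies on injected weight noise, scalar communication, and conservative constants. Our results do not explain PipeTempo's measured gains with Muon on nonconvex language models.

## A PROOF OF THE LOWER BOUND

We first construct a smoothed maximum that has small Hessian trace and ignores every argument well below the maximum.

**Lemma 1 (Local smoothing).** *Let $\omega>0$ and $\lambda=\ln(d+2)/\omega$. Let $\zeta_0,\dots,\zeta_d$ be independent, with density*
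$$\pi(t)=\frac{\lambda e^{-\lambda t}}{1-e^{-\lambda\omega}},\qquad0\le t\le\omega.$$
*Then $\varphi(q)=\mathbb E\max_{0\le i\le d}(q_i+\zeta_i)$ is convex and $C^2$. Its gradient is a probability vector, and $\operatorname{tr}\nabla^2\varphi\le2\lambda$. If $q_i<\max_{j\ne i}q_j-\omega$, deleting index $i$ leaves $\varphi$ unchanged near $q$.*

*Proof.* Convexity and the deletion property follow from the definition. Let $\Pi$ be the distribution function of $\pi$. Ties have probability zero, so $\partial_i\varphi$ is the probability that $i$ attains the maximum:
$$\partial_i\varphi(q)=\int_0^\omega\pi(t)P_i(t)\,dt,\qquad P_i(t)=\prod_{j\ne i}\Pi(q_i+t-q_j).$$
The function $\Pi$ is Lipschitz, and its derivative is continuous except at two points. By dominated convergence, the second derivatives of $\varphi$ exist and are continuous.

Integration by parts, with $\pi'=-\lambda\pi$ and $\pi(\omega)=\lambda/(d+1)$, gives
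$$\partial_i^2\varphi=\int_0^\omega\pi P_i'\,dt\le\frac{\lambda}{d+1}+\lambda\,\partial_i\varphi.$$
Summing over $i$ proves the trace bound. □

*Proof of Theorem 1.* Set $d=8U$ and $\omega=1/(8K)$.

**The hard family.** Draw independent uniform signs $\nu_i\in\{-1,1\}$ and offsets $b_i\in[0,1]$. Define
$$q_0(x)=-2,\qquad q_i(x)=\nu_ix_i-b_i,\qquad H(x)=\varphi(q(x)).$$
Then $H$ is convex, $\|\nabla H\|\le1$, and $\operatorname{tr}\nabla^2H\le2\lambda$. Also, $H(x)\ge q_i(x)+\mathbb E\zeta_0$ for every $i\ge0$.

At $x=-3\nu$, only index 0 can attain the maximum. This point is therefore a minimizer, with norm $3\sqrt d$ and value $H_*=-2+\mathbb E\zeta_0$. Consequently, for every $i\ge1$,
$$\nu_ix_i\ge0\quad\Longrightarrow\quad H(x)-H_*\ge1.\tag{3}$$

**Deleting one coordinate.** Fix $i\ge1$. The *deleted run* executes the algorithm with the same internal randomness, but with index $i$ removed from the maximum. This run is independent of $(\nu_i,b_i)$.

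Let $M(x)=\max_{l\ne i}q_l(x)$, and let $X_j$ be the set of points queried by the deleted run in rounds $1,\dots,j$. Set $e_0=0$ and
$$e_j=\max\Big(\{0\}\cup\{\nu_ix_i-M(x)+\omega:x\in X_j\}\Big).$$
This sequence is nondecreasing and independent of $b_i$.

If $b_i>e_j$, then $q_i(x)<M(x)-\omega$ throughout $X_j$. By Lemma 1 and induction on rounds, the two runs receive identical answers through round $j$. They therefore make the same queries in round $j+1$, or return the same output if $j=K$.

**Charging queries and rounds.** Let $B_i=\{b_i\le e_K\}$. Let $W_i$ be the event that $i$ is the strict maximizer of $q(x)$ at some query of the true run.

Outside the null event $b_i=0$, the event $B_i$ implies $e_{j-1}<b_i\le e_j$ for some $j$. The two runs then make the same queries in round $j$. Since $e_j>e_{j-1}$, one of those queries attains $e_j$. At that query,
$$q_i(x)-M(x)=e_j-\omega-b_i.$$
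Thus either $W_i$ occurs or $b_i\in[e_j-\omega,e_j]$. Since $b_i$ is uniform and independent of the thresholds,
$$\mathbb P(B_i)\le\mathbb P(W_i)+K\omega.$$
Each query has at most one strict maximizer, so $\sum_i\mathbb P(W_i)\le U$. Hence some $i$ satisfies
$$\mathbb P(B_i)\le U/d+K\omega=1/4.$$

For this $i$, the deleted run's output is independent of $\nu_i$. It satisfies $\nu_ix_i\ge0$ with probability at least $1/2$. The true output agrees with it outside $B_i$. By (3),
$$\mathbb E[H(x^{\rm out})-H_*]\ge1/4.$$
By averaging, this also holds for some fixed $(\nu,b)$.

**Rescaling.** Take
$$F(x)=D\,H\!\left(\frac{3\sqrt d}{R}x\right),\qquad D=\min\left\{\frac{\Lambda R^2}{18\lambda d},\ \frac{GR}{3\sqrt d}\right\}.$$
This loss has a minimizer of norm $R$, Hessian trace at most $\Lambda$, and gradient norm at most $G$. An algorithm for $F$ gives an algorithm for $H$, so its expected error on some such $F$ is at least $D/4$. Since $18\lambda d=1152KU\ln(8U+2)$ and $12\sqrt8<34$, this proves (1). □

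## B PROOF OF THE UPPER BOUND

Write $F_\rho(x)=\mathbb EF(x+\rho u)$, where $u\sim\mathcal N(0,I)$. This function is convex and $\Phi$-smooth. The heat equation gives $\frac{d}{dt}F_{\sqrt t}(x)\in[0,\Lambda/2]$. Thus $F_\rho$ is nondecreasing in $\rho$, and
$$F\le F_\rho\le F+\Lambda\rho^2/2.\tag{4}$$

**Parameters.** The two entries of the minimum in (2) correspond to two settings:
$$\chi=12,\quad v_n^2=\frac{\sigma^2}m+\Phi^2\rho_n^2;\qquad\text{or}\qquad\chi=0,\quad v_n^2=\frac{\sigma^2}m+G^2.$$
Use the setting whose entry is smaller. For an attempt of $K'$ rounds, take
$$\varepsilon=\varepsilon(K')=\Lambda\rho_N^2+\frac{6Rv_N}{\sqrt N}+\frac{9\chi\Phi R^2}{N^2},\qquad\eta=\frac{R^2}{N^3\varepsilon}.\tag{5}$$

For each window, the earlier windows determine the state, the forecast, and the decision to update. Its own perturbation and samples are independent of that history. Let $\mathbb E'$ denote expectation conditional on the history.

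**Lemma 2 (Reweighted gradients).** *At a performed update $n$, let $h=\nabla F_{\rho_n}(p)$. Then*
$$\mathbb E'g=h,\qquad\mathbb E'\|g\|^2\le\frac\chi2\|h\|^2+9v_n^2.$$

*Proof.* Put $\rho=\rho_n$ and $\Delta=p-\hat p$. Proposition 1 gives $\|\Delta\|\le\rho$. Let $\phi$ be the standard Gaussian density and $W(u)$ the weight in Algorithm 1. Completing squares gives
$$W(u)\phi(u)=\phi(u-\Delta/\rho),\qquad W(u)^2\phi(u)=e^{\|\Delta\|^2/\rho^2}\phi(u-2\Delta/\rho).$$
The first identity proves unbiasedness. The second gives
$$\mathbb E'\|g\|^2\le3\left(\frac{\sigma^2}m+\mathbb E_u\|\nabla F(p+\Delta+\rho u)\|^2\right).$$
For $\chi=0$, bound the last expectation by $G^2$. For $\chi=12$, apply the Gaussian Poincaré inequality $\operatorname{Var}\psi(u)\le\mathbb E\|\nabla\psi(u)\|^2$ to each coordinate of the gradient. The last expectation is then at most
$$\Phi^2\rho^2+\|\nabla F_\rho(p+\Delta)\|^2\le3\Phi^2\rho^2+2\|h\|^2.$$
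Both cases give the claim. □

Define the nonnegative potential
$$\Psi=A_{n-1}\big(F_{\rho_n}(x)-F_*\big)+\frac{\|z-x_*\|^2+\|z-a\|^2}{2\eta}.$$

**Lemma 3 (One update).** *At a performed update $n$,*
$$\mathbb E'\Psi^+\le\Psi+\frac{\alpha_n\Lambda\rho_n^2}2+18\eta\alpha_n^2v_n^2.$$

*Proof.* Put $E=F_{\rho_n}-F_*$ and $w=2z-a$. By (4), $E(x_*)\le\Lambda\rho_n^2/2$. Convexity and the identity $A_np=A_{n-1}x+\alpha_nw$ give
$$\begin{aligned}
A_nE(p)-A_{n-1}E(x)&\le A_{n-1}\langle h,p-x\rangle+\alpha_n\langle h,p-x_*\rangle+\alpha_nE(x_*)\\
&\le\alpha_n\langle h,w-x_*\rangle+\alpha_n\Lambda\rho_n^2/2.
\end{aligned}\tag{6}$$
Expanding the two squares in $\Psi$ shows that their contribution changes in expectation by
$$-\alpha_n\langle h,w-x_*\rangle+\eta\alpha_n^2\,\mathbb E'\|g\|^2.\tag{7}$$

Write $x^+=p-\theta g$, where $\theta=\chi\eta\alpha_n\gamma_n$. Then $A_n\theta=\chi\eta\alpha_n^2$. We also have $\chi\Phi\theta/2\le1$. This is immediate for $\chi=0$. For $\chi=12$, it follows from $\alpha_n\gamma_n\le3N/2$ and $\eta\le1/(108\Phi N)$. Smoothness now yields
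$$A_n\big(\mathbb E'E(x^+)-E(p)\big)\le-\chi\eta\alpha_n^2\|h\|^2+\eta\alpha_n^2\,\mathbb E'\|g\|^2.\tag{8}$$

Add (6)–(8). The inner products cancel, and Lemma 2 gives $2\mathbb E'\|g\|^2-\chi\|h\|^2\le18v_n^2$. Finally, replacing $\rho_n$ by the smaller $\rho_{n+1}$ cannot increase the potential. □

**Lemma 4 (One attempt).** *An attempt fails with probability at most $1/16$, and*
$$\mathbb E\big[(F(x)-F_*)\mathbf 1_{\rm success}\big]\le6\varepsilon.$$

*Proof.* Let $J$ be the number of overflows. Initially $\Psi\le R^2/(2\eta)$. Discarded windows leave $\Psi$ unchanged. An anchor reset cannot increase it, and a reset after an overflow lowers it by at least $r^2/(2\eta)$. For this accounting, include a reset after the final round.

At most $N$ updates occur. For $n\le N$,
$$\alpha_n\le n^2,\qquad n\rho_n=N\rho_N,\qquad n^2v_n\le N^2v_N.$$
Summing Lemma 3 over the windows gives
$$\mathbb E\Psi_{\rm end}+\frac{r^2}{2\eta}\mathbb EJ\le\frac{R^2}{2\eta}+\frac{N^3\Lambda\rho_N^2}2+18\eta N^5v_N^2.$$
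By (5), the right side is at most
$$N^3\left(\frac\varepsilon2+\frac{\Lambda\rho_N^2}2+\frac{3Rv_N}{\sqrt N}\right)\le N^3\varepsilon=\frac{R^2}\eta.\tag{9}$$
Hence $\mathbb EJ\le2R^2/r^2=K'/128$. Markov's inequality gives $\mathbb P(J>K'/8)\le1/16$.

If $J\le K'/8$, at most $1+2J\le K'/2$ rounds are closed or overflow. Every other round performs $k$ updates, unless update $N$ is reached first. The attempt therefore succeeds.

On success, (4) gives $\Psi_{\rm end}\ge A_N(F(x)-F_*)$. Combining this with (9) and $A_N\ge N^3/6$ proves the error bound. □

*Proof of Theorem 2.* We have $\rho_N=5184R/K'^{3/2}$ and $N=kK'/2$. Thus (5) gives $\varepsilon(K'/2)\le8\varepsilon(K')$.

The attempts are independent, so the first $i-1$ all fail with probability at most $16^{-(i-1)}$. All $\log_2K_1-1$ attempts fail with probability at most $16/K_1^4$. In that case, the error is $F(0)-F_*\le\Lambda R^2/2$. Lemma 4 therefore gives
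$$\mathbb E[F(x^{\rm out})-F_*]\le6\varepsilon(K_1)\sum_{i\ge1}\left(\frac8{16}\right)^{i-1}+\frac{8\Lambda R^2}{K_1^4}=12\varepsilon(K_1)+\frac{8\Lambda R^2}{K_1^4}.$$

Finally, $K_1>K/4$ and $T=mkK$. For $\chi=12$,
$$\varepsilon(K_1)\le C\left(\frac{\Lambda R^2}{K^3}+\frac{\sigma R}{\sqrt T}+\frac{\Phi R^2}{\sqrt k\,K^2}+\frac{\Phi R^2}{k^2K^2}\right),$$
and the third term dominates the fourth. For $\chi=0$, those two terms are replaced by $GR/\sqrt U$. This proves (2). □
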